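# Large Stochastic Aggregative Games Cost Each Player No More Than Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much computation each player needs to reach the Nash equilibrium of a strongly monotone aggregative game over a time-varying network. With condition number $\kappa$, operator extrapolation needs order $\kappa$ gradients per player to halve the error, which is optimal when all players compute simultaneously. We show that this barrier disappears in large populations. In the proposed algorithm, a player computes only when a random poll wakes it, and then recovers its strategy from a short record of earlier signals. With $N$ players, $1+\kappa/\sqrt N$ proximal best responses per player suffice, up to logarithms and a factor $N^{o(1)}$. We prove a matching lower bound for all randomized algorithms. Once $N\ge\kappa^{2+o(1)}$, each player needs only $\mathcal O(\sqrt\kappa\log(1/\epsilon)+\nu^2/(\mu^2\epsilon))$ gradient samples, where $\nu^2$ is the noise variance and $\mu$ the monotonicity modulus. This is the accelerated complexity of single-agent stochastic optimization. The game need not have a potential, and the bounds are independent of the dimension.

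## 1. Introduction

Many networked decision problems, such as vehicle charging, congestion control and Cournot competition, involve selfish players who affect one another only through the sum of their decisions. In these aggregative games the population is often large, and each cost function is private and uncertain. The players must therefore seek a Nash equilibrium (NE) by local computation and communication with their neighbors.

Distributed methods for this task use either gradients [3] or best responses [4]. Building on [2], Wang, Yi and Chen [1] combined operator extrapolation with dynamic average tracking. They obtained the rate $\mathcal O(1/k)$ with one sample per player and iteration, with the aim of keeping sampling and computation costs low. Their rate is optimal in $k$, but it does not determine how much work a player must do.

A single agent minimizing a function with condition number $\kappa$ needs only $\sqrt\kappa$ gradients to halve its error. Operator extrapolation needs $\kappa$, and so does every method in which all players compute at each iteration (Remark 3). We show that in aggregative games this loss can be avoided: *random activation reduces the effective coupling between players by a factor of about $\sqrt N$, and no algorithm can reduce it further.* Table 1 summarizes the consequences.

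| Method | Best responses | Gradient samples |
|---|---|---|
| Distributed operator extrapolation [1] | – | $\kappa/\sqrt\epsilon+(\nu^2+c)/(\mu^2\epsilon)$ |
| Centralized operator extrapolation [2] | – | $\kappa\mathcal L+\nu^2/(\mu^2\epsilon)$ |
| This paper, $N\ge\kappa^{2+o(1)}$ | $\mathcal L$ | $\sqrt\kappa\,\mathcal L+\nu^2/(\mu^2\epsilon)$ |
| This paper, any $N$ (†) | $(1+\kappa/\sqrt N)\mathcal L$ | $(\sqrt\kappa+\kappa/N^{1/4})\mathcal L+\nu^2/(\mu^2\epsilon)$ |
| Lower bound, this paper, small $\epsilon$ | $(1+\kappa/\sqrt N)\mathcal L$ | $(1+\kappa/\sqrt N)\mathcal L$ |

*Table 1. Oracle calls per player for mean-square error $\epsilon$, when all Lipschitz constants are of order $\kappa\mu$. Here $\mathcal L\approx\log(1/\epsilon)$, and $c$ depends on the game and the network. Row (†) omits factors $N^{o(1)}$ and powers of $\log\kappa$.*

Gains of order $\sqrt N$ are known for finite-sum minimization and for saddle problems with bilinear or finite-sum structure [5, 6, 7]. Variance reduction for finite-sum variational inequalities [8] gives no gain here, because sampling one player's block can inflate the mean-square Lipschitz constant by $\sqrt N$. Player sampling was proposed in [9]. The worst-case bounds of the block methods in [2, 10] do not improve on full updates when the blocks have equal Lipschitz constants. The recent method of [11] makes the number of rounds depend only on the coupling, but every player solves a local problem in each iteration. To our knowledge, no earlier bound for general strongly monotone aggregative games gives a cost per player that is sublinear in $\kappa$.

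The main difficulty is that a player who has been idle has no current strategy to report. Replaying all missed iterations is too expensive. We show that a completed subproblem can be replaced by a single vector (Lemma 2), and we nest the subproblems so that large polls require only short replays.

Several ingredients are borrowed. We use the control variates of [12], recursive regularization [13, 14], accelerated stochastic approximation [15], and multilevel debiasing of proximal points [16]. The lower bound adapts the randomly owned links and dead zones of [6].

Section 2 formulates the problem, and Section 3 gives the algorithm and the results. Section 4 contains the proofs, Section 5 an example, and Section 6 the conclusions.

**Notations.** The Euclidean norm on $\mathbb R^m$ is $|\cdot|$. A *profile* is a tuple $x=(x_1,\dots,x_N)$ of vectors in $\mathbb R^m$, and $\bar x$ is its average. Profiles carry the inner product $\langle x,y\rangle=\frac1N\sum_ix_i^Ty_i$ and the associated norm $\|\cdot\|$. For a random profile, $\|x\|_{\mathbb E}=(\mathbb E\|x\|^2)^{1/2}$. The projection onto $X$ is $\Pi_X$. Constants hidden by $\mathcal O$ are absolute.

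## 2. Problem Formulation

### 2.1 Problem Statement

There are $N\ge2$ players. Player $i$ chooses $x_i\in X_i\subset\mathbb R^m$ to minimize an expected cost $f_i(x_i,\sum_jx_j)$. Let $X=\prod_iX_i$ and define
$$s_i(x)=\frac1N\sum_{j\ne i}x_j,\qquad g_i(w,s)=f_i(w,w+Ns),\qquad \phi_i(x)=\nabla g_i(x_i,s_i(x)),$$
where $\nabla$ acts on the first argument. The linear map $s=(s_i)_i$ satisfies $\|s(x)\|\le\|x\|$. Under the assumptions below, $x^*\in X$ is an NE exactly when $\langle\phi(x^*),x-x^*\rangle\ge0$ for all $x\in X$.

In communication round $k$, each player sends one vector in $\mathbb R^m$ to its neighbors. It averages the vectors it receives with weights from a matrix $W_k$.

### 2.2 Assumptions

**Assumption 1.** Each $W_k$ is doubly stochastic. There is $\tau$ such that every product of $\tau$ consecutive matrices is within $N^{-1/2}$ of $\mathbf 1\mathbf 1^T/N$ in spectral norm.

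The jointly connected graphs of [1] satisfy this by [1, Lemma 1].

**Assumption 2.** Each $X_i$ is nonempty, compact, convex and contained in $\{|w|\le R\}$. For each $s\in\mathbb R^m$, the function $g_i(\cdot,s)$ is convex and differentiable on $X_i$, and
$$|\nabla g_i(w,s)-\nabla g_i(w',s')|\le\ell|w-w'|+L|s-s'|.$$

If this holds only for $s$ in a known closed convex set containing $s_i(X)$, one first projects $s$ onto that set.

**Assumption 3.** The map $\phi$ is monotone on $X$. There are an NE $x^*$ and $\mu>0$ with $\langle\phi(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $X$.

Every $\mu$-strongly monotone game satisfies this. The second condition is the Euclidean case of [1, Assumption 5]. Unlike [1], our proofs also use monotonicity. Enlarging $\ell$ and $L$ if necessary, we assume $\ell,L\ge\mu$ and put $\kappa=L/\mu$.

For profiles $c,z$ and $\lambda>0$, define the proximal best response, or simply *response*,
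$$P_\lambda(c,z)_i=\operatorname*{argmin}_{w\in X_i}\Big\{g_i(w,z_i)+\frac\lambda2|w-c_i|^2\Big\}.$$

**Assumption 4.** Player $i$ can project onto $X_i$ and has one of two oracles.

(a) The *response oracle* returns $P_\lambda(c,z)_i$, given $(\lambda,c_i,z_i)$.

(b) The *sample oracle* returns an unbiased estimate of $\nabla g_i(w,s)$ with variance at most $\nu^2$, using fresh independent randomness at each call.

## 3. Algorithm Design and Main Results

### 3.1 Distributed Algorithm with Lazy Polling

Let $J_\lambda(c)$ be the unique NE of the game in which $\frac\lambda2|x_i-c_i|^2$ is added to each cost. Then $J_\lambda(c)=P_\lambda(c,s(J_\lambda(c)))$. Thus one response per player computes $J_\lambda(c)$, provided the players receive the right signal $z$. We measure the error of a signal by
$$E_\lambda(c,z)=\lambda\|P_\lambda(c,z)-J_\lambda(c)\|_{\mathbb E}.$$
The algorithm uses two operations.

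*Polling.* In $\mathrm{Poll}_p(h)$, each player wakes independently with probability $p$. An awake player sets $h_i'=h_i/p$, and the others set $h_i'=0$. The output is the result of $\tau$ averaging rounds started from $h'$.

*Inexact responses.* We write $\mathrm{Resp}^{\vartheta,\eta}_\lambda(c,z;x)$ for a locally computed profile $x^+\in X$, obtained from the warm start $x\in X$, such that
$$\|x^+-P_\lambda(c,z)\|_{\mathbb E}\le\vartheta\|x-P_\lambda(c,z)\|_{\mathbb E}+\eta/\lambda.\tag{1}$$
This takes one call of the response oracle. Lemma 4 implements it with samples.

Let
$$\omega_N=\exp\big(C_0(\ln\ln 16N)^2\big)=N^{o(1)},$$
where the absolute constant $C_0$ is fixed in Section 4.3. Fix $\lambda\ge\omega_NL/\sqrt N$.

If $\lambda\ge16L$, set $d=0$ and $\Gamma_0=1$. Otherwise let $a=\lceil\log_2(16L/\lambda)\rceil$ and
$$a_0=0,\qquad a_{j+1}=a_j+b_j,\qquad b_j=\max\{1,\min\{\lfloor a_j/4\rfloor,\,a-a_j\}\}.$$
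Let $d$ be the index with $a_d=a+1$, so that $a_{d-1}=a$. Put
$$\lambda_j=2^{a_j}\lambda,\quad\Gamma_j=(96a)^{d-j},\quad M=16a,\quad\vartheta=2^{-a-3},\quad p_j=\frac1N\Big(\frac{144\Gamma_0L}{\lambda_{j-1}}\Big)^2.$$
In both cases $a_{-1}=0$ and $\lambda_{-1}=\lambda_0=\lambda$, so $\lambda_{d-1}\ge16L$. Section 4.3 shows that $p_j\le1$.

Algorithm 1 receives a center $c$, a starting profile $u\in X$, and an estimate $v$ of $s(u)$. It returns a signal for $J_{\lambda_j}(c)$. Its variables are local to each call.

> **Algorithm 1.** $\mathrm{Signal}(j,c,u,v)$, with tolerance $\eta$
>
> 1. If $j=d$, return $v$. Otherwise set $x\leftarrow u$ and $\Lambda=\lambda_{j+1}$.
> 2. For each *stage* $\rho=\lambda_j,2\lambda_j,4\lambda_j,\dots,\Lambda/2$, with $\alpha=\rho/\Lambda$:
>    - Repeat $M/\alpha$ times:
>      - $c'\leftarrow\alpha c+(1-\alpha)x$;
>      - $z\leftarrow\mathrm{Signal}(j+1,\,c',\,x,\,v+\mathrm{Poll}_{p_j}(x-u))$;
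>      - $x\leftarrow\mathrm{Resp}^{\vartheta,\eta}_\Lambda(c',z;x)$.
>    - Set $c\leftarrow(c+x)/2$.
> 3. Return $\mathrm{Signal}(j+1,\,c,\,x,\,v+\mathrm{Poll}_{p_j}(x-u))$.

**Lazy execution.** All players relay messages and record their components of $v$ and $z$. They postpone all assignments to $c,c',x$. When a poll wakes player $i$, it executes the postponed assignments of the calls *still in progress* and stores the results. This yields $x_i-u_i$, because a completed call affects later steps only through its returned signal.

For the analysis, attach an independent sample stream to each player and each response instruction. All profiles are then defined whether or not they are computed, and lazy execution does not change the output.

> **Algorithm 2.** Distributed NE seeking with lazy polling
>
> Set $q=\max\{1,\omega_N\kappa/\sqrt N\}$, $\lambda=q\mu$ and $n=\lceil\log_2(16q)\rceil$. Choose $x^0\in X$.
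>
> *Subroutine* $\mathrm{Sweep}(c,y,\sigma)$:
> 1. Put $\eta=\sigma/(8\Gamma_0)$. Average $y$ for $\tau\lceil2\log_N(2+LR/\eta)\rceil$ rounds, and subtract $y/N$ from the result to obtain $v$.
> 2. Compute $z=\mathrm{Signal}(0,c,y,v)$ lazily.
> 3. All players compute and return $\mathrm{Resp}_\lambda^{1/8,\,\sigma/2}(c,z;y)$.
>
> *Iterate* for $k=0,1,\dots$ while $\epsilon_k:=4R^2(1-\frac1{8q})^k>\epsilon$:
> 1. Put $\sigma_k^2=q\mu^2\epsilon_k/(640n^2)$. Starting from $x^k$, apply $\mathrm{Sweep}(x^k,\cdot,\sigma_k)$ $n$ times to obtain $y^0$.
> 2. Draw an independent $G_k\in\{0,\dots,n\}$ with $\mathbb P(G_k\ge l)=4^{-l}$ for $l\le n$. Compute $y^l=\mathrm{Sweep}(x^k,y^{l-1},2^{-l}\sigma_k)$ for $1\le l\le G_k$.
> 3. Set $x^{k+1}=\Pi_X\big[y^0+\sum_{l=1}^{G_k}4^l(y^l-y^{l-1})\big]$.

The integers $G_k$ are common to all players. They can be distributed in advance with the other parameters.

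### 3.2 Main Results

The first proposition controls the signal error. Inputs to a procedure may be random and square integrable, but are independent of the randomness used inside it.

**Proposition 1.** Under Assumptions 1–4, $z=\mathrm{Signal}(j,c,u,v)$ satisfies
$$E_{\lambda_j}(c,z)\le\frac{\lambda_{j-1}}{16}\|u-J_{\lambda_j}(c)\|_{\mathbb E}+\Gamma_j\big(L\|v-s(u)\|_{\mathbb E}+\eta\big).$$

The second shows that finding the signal costs no more than responding to it once.

**Proposition 2.** Let Assumptions 1–4 hold, $\lambda\ge\omega_NL/\sqrt N$ and $y\in X$. Then $y^+=\mathrm{Sweep}(c,y,\sigma)$ satisfies
$$\|y^+-J_\lambda(c)\|_{\mathbb E}\le\tfrac14\|y-J_\lambda(c)\|_{\mathbb E}+\sigma/\lambda.$$
In expectation, each player uses at most two responses, or $\mathcal O(\sqrt{1+\ell/\lambda}+\nu^2/\sigma^2)$ samples. The number of rounds is $\mathcal O\big(\tau\omega_NL/\lambda+\tau\ln(2+LR/\sigma)\big)$.

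**Theorem 1.** Let Assumptions 1–4 hold, $0<\epsilon\le R^2$, $\mathcal L=\ln(4R^2/\epsilon)$ and $q=\max\{1,\omega_N\kappa/\sqrt N\}$. The last iterate of Algorithm 2 satisfies $\mathbb E\|x-x^*\|^2\le\epsilon$. The expected number of oracle calls of each player is

(a) $\mathcal O(q\ln(2q)\,\mathcal L)$ with the response oracle;

(b) $\displaystyle\mathcal O\Big(\big(q+\sqrt{q\ell/\mu}\big)\ln(2q)\,\mathcal L+\ln^3(2q)\frac{\nu^2}{\mu^2\epsilon}\Big)$ with the sample oracle.

The number of communication rounds is $\mathcal O(\tau\omega_N\kappa\ln^3(4\kappa R^2/\epsilon))$.

The oracle bounds do not depend on $m$ or on the network, and (a) does not depend on $\ell$. The case $q=1$ gives the following.

**Corollary 1.** If $N\ge\omega_N^2\kappa^2$, each player needs in expectation only $\mathcal O(\mathcal L)$ responses, or
$$\mathcal O\Big(\sqrt{\ell/\mu}\,\mathcal L+\frac{\nu^2}{\mu^2\epsilon}\Big)\quad\text{samples}.$$

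This is the optimal complexity of minimizing one smooth strongly convex function [15, 17]. A player would face that task even if the equilibrium aggregate were announced for free.

**Theorem 2.** Let $N$ be even, $L\ge\mu$, $\ell\ge\mu+L/\sqrt{2N}$ and $\epsilon\le R^2/(9N)$. Consider a randomized algorithm that knows the sets $X_i$, communicates freely, and may request exact gradients and responses at arbitrary points. Suppose it achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on every $\mu$-strongly monotone game satisfying Assumption 2, in every dimension. Then on some such game its expected number of calls, averaged over the players, is
$$\Omega\Big(1+\frac\kappa{\sqrt N}\ln\frac{R^2}{9N\epsilon}\Big).$$

Hence, for $\epsilon\le R^2/(9N)^2$, Theorem 1(a) is optimal up to a factor $\mathcal O(\omega_N\ln(2q))$.

Merely monotone games, left open in [1], enjoy the same gain.

**Corollary 2.** Replace Assumption 3 by monotonicity alone, and let $q=1+\omega_NLR^2/(\sqrt N\epsilon)$. One can find $x\in X$ with
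$$\mathbb E\max_i\max_{w\in X_i}\big[g_i(x_i,s_i(x))-g_i(w,s_i(x))\big]\le\epsilon$$
using, up to logarithmic factors, $q$ responses or $q+\sqrt{q\ell R^2/\epsilon}$ exact gradients per player in expectation.

**Remark 1.** The upper bounds extend to network games in which $s_i(x)$ is the average over the neighbors of $i$ in an undirected regular graph of degree $N'$. The proofs use $s$ only through linearity, $\|s(x)\|\le\|x\|$, the initial estimate $v$, and Lemma 3. One exchange with neighbors gives $v=s(y)$, or the poll $s(h')$, whose error is at most $\|h\|_{\mathbb E}/\sqrt{pN'}$. Thus Theorem 1 holds with $N'$ in place of $N$ and $\tau=1$.

**Remark 2.** The noise-free term in Theorem 1(b) is tight when $q=1$. By Theorem 2, it is nearly tight when $\ell=\mu+L/\sqrt{2N}$. We do not prove that the term $\sqrt{q\ell/\mu}$ is necessary in the remaining cases.

## 4. Proof of Main Results

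In Sections 4.1–4.4 we drop the subscript from $\|\cdot\|_{\mathbb E}$. Pointwise bounds by sums of norms carry over to this norm by Minkowski's inequality.

### 4.1 Preliminary Results

**Lemma 1.** Let $Q_\lambda$ denote either $J_\lambda$ or $P_\lambda(\cdot,z)$.

(a) $Q_\lambda$ is nonexpansive. If $x=Q_\rho(c)$, then $x=Q_\Lambda\big(\frac\rho\Lambda c+(1-\frac\rho\Lambda)x\big)$ for every $\Lambda>0$.

(b) $E_\lambda(c,z)\le L\|z-s(J_\lambda(c))\|$.

(c) $\|J_\lambda(c)-x^*\|\le\frac\lambda{\lambda+\mu}\|c-x^*\|$.

**Proof.** The point $x=Q_\lambda(c)$ is characterized by
$$\langle F(x)+\lambda(x-c),y-x\rangle\ge0\qquad\forall y\in X,$$
where $F$ is the monotone map $\phi$ or $(\nabla g_i(\cdot,z_i))_i$. Adding two such inequalities gives nonexpansiveness. The change of parameters in (a) leaves the term $\rho(x-c)$ unchanged, which gives the identity.

Adding the inequalities for two signals gives $\lambda\|P_\lambda(c,z)-P_\lambda(c,z')\|\le L\|z-z'\|$. Take $z'=s(J_\lambda(c))$ to obtain (b).

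For (c), take $y=x^*$. Assumption 3 gives $\lambda\langle c-x,x-x^*\rangle\ge\mu\|x-x^*\|^2$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

The next lemma shows that a signal for a more strongly regularized game also serves the original game. It is the reason completed calls can be forgotten.

**Lemma 2.** Let $\tilde c=(c+u)/2$ and $\Delta=\|u-J_\rho(c)\|$. Then $\|J_{2\rho}(\tilde c)-J_\rho(c)\|\le\Delta/2$, and for every $z$,
$$E_\rho(c,z)\le E_{2\rho}(\tilde c,z)+3\rho\Delta.$$

**Proof.** Lemma 1(a) gives $J_\rho(c)=J_{2\rho}((c+J_\rho(c))/2)$, so the first claim follows from nonexpansiveness.

Let $x'=J_{2\rho}(\tilde c)$ and $x''=P_{2\rho}(\tilde c,z)$. Then $\|u-x'\|\le3\Delta/2$. By Lemma 1(a),
$$x'=J_\rho(c+u-x'),\qquad x''=P_\rho(c+u-x'',z).$$
Therefore
$$\|P_\rho(c,z)-J_\rho(c)\|\le\|u-x''\|+\|x''-x'\|+\|u-x'\|\le2\|x''-x'\|+3\Delta.$$
Multiply by $\rho$. $\square$

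**Lemma 3.** If $h$ is independent of the wake-up decisions, then $\|\mathrm{Poll}_p(h)-s(h)\|\le3\|h\|/\sqrt{pN}$.

**Proof.** Let $W$ be the product of the $\tau$ matrices used. The error equals
$$(W-\mathbf 1\mathbf 1^T/N)h'+(\overline{h'}-\bar h)\mathbf 1+h/N.$$
We have $\|h'\|^2=\|h\|^2/p$, and independence gives $\mathbb E|\overline{h'}-\bar h|^2\le\|h\|^2/(pN)$. With Assumption 1, each of the three terms has norm at most $\|h\|/\sqrt{pN}$. $\square$

**Lemma 4.** For $\vartheta\le1/8$, condition (1) can be met with $\mathcal O(\sqrt{1+\ell/\lambda}\,\ln(1/\vartheta)+\nu^2/\eta^2)$ samples per player.

**Proof.** We use the following guarantee for accelerated stochastic approximation [15, Part I]. Let $g$ be convex with $\ell'$-Lipschitz gradient on a closed convex set, with minimizer $w^*$. For any $\gamma\ge2\ell'$ and feasible $w_0$, the method uses $T$ unbiased gradient samples of variance at most $\nu^2$ and returns a feasible $w_T$ with
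$$\mathbb E[g(w_T)-g(w^*)]\le C\Big(\frac{\gamma|w_0-w^*|^2}{T^2}+\frac{\nu^2T}\gamma\Big),$$
where $C$ is an absolute constant.

Apply this to the $\lambda$-strongly convex function defining $P_\lambda(c,z)_i$, with $\gamma=\lambda T^2/(16C)$. This choice is allowed when $T\ge T_0:=\sqrt{32C(1+\ell/\lambda)}$, and gives
$$\mathbb E|w_T-w^*|^2\le\tfrac18|w_0-w^*|^2+32C^2\nu^2/(\lambda^2T).$$
Run the method $K=\lceil\log_8\vartheta^{-2}\rceil$ times in succession, starting from $x_i$. In run $k$ use $\lceil\max\{T_0,\,2^{k-K}64C^2\nu^2/\eta^2\}\rceil$ samples. Conditionally on the inputs, the final mean-square error is at most $\vartheta^2|x_i-w^*|^2+\eta^2/\lambda^2$. Averaging over players and inputs gives (1). $\square$

### 4.2 Proof of Proposition 1

Write $D=\|u-J_{\lambda_j}(c)\|$ and $\delta=L\|v-s(u)\|$. We use downward induction on $j$. For $j=d$, Lemma 1(b) gives $E_{\lambda_d}(c,v)\le\delta+LD$, and $L\le\lambda_{d-1}/16$.

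Let $j<d$ and $b=b_j$, and note that $1\le b\le a$. Let $H$ be the largest value of $\|x-u\|$ over the steps of this call. It is a finite deterministic number. Put
$$\gamma=\frac{3L}{\sqrt{p_jN}}=\frac{\lambda_{j-1}}{48\Gamma_0},\qquad\Phi=\Gamma_{j+1}(\delta+\eta+\gamma H).$$
By Lemma 3, every estimate $v'$ passed to level $j+1$ satisfies $L\|v'-s(x)\|\le\delta+\gamma H$. By induction, each recursive call with center $c'$ returns $z$ with
$$E_\Lambda(c',z)\le\frac{\lambda_j}{16}\|x-J_\Lambda(c')\|+\Phi.\tag{2}$$

*One step.* In stage $\rho$, let $e=\|x-J_\rho(c)\|$. Lemma 1(a) gives $\|J_\Lambda(c')-J_\rho(c)\|\le(1-\alpha)e$, and hence $\|x-J_\Lambda(c')\|\le2e$. By (2),
$$\beta:=\|P_\Lambda(c',z)-J_\Lambda(c')\|\le\alpha e/8+\Phi/\Lambda.$$
Since $\vartheta\le\alpha/8$ and $\eta\le\Phi$, (1) shows that the next error satisfies
$$e^+\le(1-\alpha)e+\beta+\vartheta(2e+\beta)+\eta/\Lambda\le(1-\alpha/2)e+3\Phi/\Lambda.$$
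After $t$ steps of the stage, therefore,
$$e_t\le\exp(-\alpha t/2)\,e_0+6\Phi/\rho.\tag{3}$$

*All stages.* For $0\le k\le b$, let $\rho_k=2^k\lambda_j$, let $c^k$ be the center after $k$ stages, and put $w^k=J_{\rho_k}(c^k)$. Let $D_k$ be the distance from $x$ to $w^k$ after $k$ stages. For $k<b$, let $\Delta_k$ be that distance after $k+1$ stages.

Then $D_0=D$. With $\zeta=\exp(-8a)$, inequality (3) and Lemma 2 give
$$\Delta_k\le\zeta D_k+6\Phi/\rho_k,\qquad D_{k+1}\le\tfrac32\Delta_k.$$
Since $3\zeta\le1/2$, induction on $k$ yields
$$\rho_k\Delta_k\le\Psi:=\zeta\lambda_jD+12\Phi\qquad(k<b).\tag{4}$$

*Bounding $H$.* During stage $\rho_k$, (3) and (4) give
$$\|x-w^k\|\le D_k+6\Phi/\rho_k\le D+2\Psi/\lambda_j.$$
Lemma 2 gives $\|w^k-w^0\|\le\sum_{l<k}\Delta_l/2\le\Psi/\lambda_j$. Since $\|w^0-u\|=D$, we obtain $H\le2D+3\Psi/\lambda_j$.

Put $\xi=\lambda_{j-1}/(64a)\le\lambda_j$. From $\Gamma_0\ge96a\Gamma_{j+1}$ we get $12\Gamma_{j+1}\gamma\le\xi/6$. From $\lambda_j\le2^a\lambda_{j-1}$ and $\exp(8a)\ge384a2^a$ we get $\zeta\lambda_j\le\xi/6$. Hence
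$$\Psi\le\frac\xi6D+12\Gamma_{j+1}(\delta+\eta)+\frac\xi6\Big(2D+\frac{3\Psi}{\lambda_j}\Big),$$
which implies
$$\Psi\le\xi D+24\Gamma_{j+1}(\delta+\eta).\tag{5}$$

*The returned signal.* By (2) and (4), the last call returns $z$ with $E_\Lambda(c^b,z)\le\lambda_jD_b/16+\Phi\le\Psi$. Applying Lemma 2 once for each stage gives
$$E_{\lambda_j}(c^0,z)\le\Psi+3\sum_{k<b}\rho_k\Delta_k\le4a\Psi.$$
Substituting (5) proves the claim, since $4a\xi=\lambda_{j-1}/16$ and $96a\Gamma_{j+1}=\Gamma_j$. $\square$

### 4.3 Proof of Proposition 2

*Accuracy.* The initial averaging gives $L\|v-s(y)\|\le\eta$. Let $D=\|y-J_\lambda(c)\|$. Proposition 1 gives
$$\beta:=\|P_\lambda(c,z)-J_\lambda(c)\|\le D/16+\sigma/(4\lambda).$$
By (1),
$$\|y^+-J_\lambda(c)\|\le\beta+\tfrac18(D+\beta)+\sigma/(2\lambda)\le D/4+\sigma/\lambda.$$

*Oracle calls.* If $d=0$, there are no polls. Suppose $d\ge1$. A call at level $l<d$ contains at most $2M2^{b_l}$ response instructions, and the same bound holds for its polls and its recursive calls. Hence the total number of polls at level $j$ is at most $(2M)^{j+1}2^{a_{j+1}}$.

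A player woken at level $j$ executes only instructions of the $j+1$ calls in progress. Since $b_l\le1+a_j/4$ for $l\le j$, it computes at most $2Md\,2^{1+a_j/4}$ responses.

Next, $16L\le2^a\lambda$ gives $p_j\le81\Gamma_0^2\,4^{a-a_{j-1}}/N$. The inequalities $a_{j+1}\le\frac54a_j+1$ and $a_{j-1}\ge\frac34a_j-1$ give
$$a_{j+1}+1+a_j/4-2a_{j-1}\le4.$$
Multiply the wake-up probability, the number of polls and the cost of waking, and sum over $j<d$. The expected number of responses a player computes inside Signal is at most
$$\pi:=1296\,d^2(2M)^{d+1}\Gamma_0^2\,4^a/N.$$

We have $2^a\le32L/\lambda\le32\sqrt N/\omega_N$, so $a\le5+\frac12\log_2N$. Apart from its first step and its last two, the sequence $a_j$ grows by a factor of at least $9/8$. Thus $d=\mathcal O(\ln(a+1))$. It follows that $a$, $d$, $(2M)^{d+1}$ and $\Gamma_0$ are all at most $\exp(\mathcal O((\ln\ln16N)^2))$, uniformly in $C_0\ge0$. We can therefore fix $C_0$ so that
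$$a\Gamma_0^2\pi\le1,\qquad64d(2M)^d\le\omega_N.\tag{6}$$
In particular $p_j\le\pi\le1$ and $\Gamma_0^2\le N$.

Including the final response, each player computes at most $1+\pi\le2$ responses in expectation. By Lemma 4, an internal response costs $\mathcal O(a\sqrt{1+\ell/\lambda}+\Gamma_0^2\nu^2/\sigma^2)$ samples, and the final one costs $\mathcal O(\sqrt{1+\ell/\lambda}+\nu^2/\sigma^2)$. The sample bound follows from (6).

*Rounds.* There are at most $d(2M)^d2^{a+1}\le\omega_NL/\lambda$ polls. Since $\Gamma_0^2\le N$, the initial averaging takes $\mathcal O(\tau\ln(2+LR/\sigma))$ rounds. $\square$

### 4.4 Proof of Theorem 1

Fix $k$, and write $r=\|x^k-x^*\|$ and $w=J_\lambda(x^k)$. Lemma 1(c) gives $\|w-x^*\|\le(1-\frac1{2q})r$ and $\|x^k-w\|\le2r$.

For the analysis, define all of $y^0,\dots,y^n$ by continuing the sweeps, independently of $G_k$. Put $e=2\cdot4^{-n}r+2\sigma_k/\lambda$. Proposition 2 and induction give
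$$\|y^l-w\|\le2^{-l}e\qquad(0\le l\le n).$$
Let $\hat y$ be the profile that is projected in Step 3. Then
$$\hat y-y^n=\sum_{l=1}^n(4^l1_{\{G_k\ge l\}}-1)(y^l-y^{l-1}).$$
This has mean zero conditionally on $y^0,\dots,y^n$. Its norm is at most $\sum_l2^l\cdot3\cdot2^{-l}e=3ne$. Hence
$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\Big(\big(1-\tfrac1{2q}\big)r+2^{-n}e\Big)^2+9n^2e^2\\&\le\big(1-\tfrac1{2q}\big)r^2+10n^2e^2\\&\le\big(1-\tfrac1{4q}\big)r^2+80n^2\sigma_k^2/\lambda^2.\end{aligned}$$
The second line uses convexity of the square and $2q4^{-n}\le1$. The third uses $80n^216^{-n}\le1/(4q)$.

The last term equals $\epsilon_k/(8q)$. Since $\|x^0-x^*\|^2\le\epsilon_0$, induction gives $\|x^k-x^*\|^2\le\epsilon_k$. The algorithm stops after $K=\mathcal O(q\mathcal L)$ iterations, each with at most $2n$ sweeps. This proves (a).

The expected number of samples per player in iteration $k$ is
$$\mathcal O\Big(n\sqrt{1+\ell/\lambda}+\frac{n\nu^2}{\sigma_k^2}+\sum_{l=1}^n4^{-l}\frac{4^l\nu^2}{\sigma_k^2}\Big)=\mathcal O\Big(n\sqrt{1+\frac\ell{q\mu}}+\frac{n^3\nu^2}{q\mu^2\epsilon_k}\Big).$$
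Summing, with $\sum_{k<K}1/\epsilon_k\le8q/\epsilon$, proves (b).

Finally, $q\le\omega_N\kappa$ and $q=\mathcal O(\kappa)$. Each sweep takes $\mathcal O(\tau\omega_N\kappa/q+\tau\ln(4\kappa R^2/\epsilon))$ rounds. Multiplying by $2nK$ gives the communication bound. $\square$

### 4.5 Proof of Corollary 2

Add $\frac\mu2|x_i|^2$ to each cost, with $\mu=\epsilon/R^2$. The new game is $\mu$-strongly monotone, and each of its oracle calls takes one original call. At its equilibrium $x^\mu$, no player can gain more than $\epsilon/2$ in the original game.

Let $G$ bound $|\nabla g_i(w,s)|$ for $w\in X_i$ and $|s|\le R$. By Assumption 2, the largest gain from a deviation at $x$ is at most
$$\epsilon/2+(G\sqrt N+2LR)\|x-x^\mu\|.$$
Apply Theorem 1 with $\nu=0$ to make the expectation of the second term at most $\epsilon/2$. The required accuracy enters only through $\mathcal L$. $\square$

### 4.6 Proof of Theorem 2

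Auxiliary symbols in this subsection are local. We may assume $\hat x\in X$.

For the constant term, take $X_i=[-R,R]$ and $g_i(w,s)=\frac\mu2(w-\varsigma_i)^2$, with independent uniform $\varsigma_i\in\{\pm R\}$. An unqueried player has expected squared error at least $R^2$. Thus $\Omega(N)$ calls are necessary.

For the other term, put
$$n=\frac N2,\quad\lambda=\frac L{2\sqrt n},\quad\theta=\frac\lambda{\lambda+\mu},\quad r=\frac R{\sqrt n},\quad K_0=\Big\lfloor\frac\lambda{4\mu}\ln\frac{R^2}{9N\epsilon}\Big\rfloor.$$
We may assume $K_0\ge1$. It suffices to show that $NK_0/128$ expected calls are not enough. Parameters $K>K_0$, $h>0$ and $D$ are chosen below, in this order.

*The game.* Split $\mathbb R^m$ into coordinate subspaces $V_0,V_1,\dots,V_n$, each made of $K$ blocks of $D$ coordinates. Let $V=V_1\oplus\dots\oplus V_n$. For $i\le n$, let $X_i$ be the ball of radius $R$ in $V_i$. For $i>n$, let it be the ball of radius $R$ in $V_0$.

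Independently for each $k\le K$, choose uniformly

- an *owner* $i_k\in\{1,\dots,n\}$,
- a basis vector $e_k$ in block $k$ of $V_0$,
- a basis vector $u_k$ in block $k$ of $V_{i_k}$.

Let $\Pi$ be the projection onto the ball of radius $r$. Define $A(s)=\Pi(2s_{V_0})$, $B(s)=\Pi(2\sqrt n\,s_V)$ and $\psi(t)=\max\{t-h,0\}$. With $\beta=r\sqrt{1-\theta^2}/\theta$, set
$$T_i(s)=\begin{cases}\sqrt n\sum_{k:\,i_k=i}\psi(e_k^TA(s))\,u_k,&i\le n,\\[2pt]\beta e_1+\sum_{k<K}\psi(u_k^TB(s))\,e_{k+1},&i>n,\end{cases}$$
and
$$g_i(w,s)=\frac{\lambda+\mu}2|w|^2-\lambda w^TT_i(s).$$
Each $T_i$ is $2\sqrt n$-Lipschitz, so Assumption 2 holds. Either oracle can be simulated from the value $T_i(s)$.

For $x\in X$, players $i\le n$ see $A=\Pi(\frac1n\sum_{j>n}x_j)$, and players $i>n$ see $B=\Pi(\frac1{\sqrt n}\sum_{j\le n}x_j)$. Compare two profiles $x,x'\in X$. Jensen's inequality and the orthogonality of $V_1,\dots,V_n$ give, respectively,
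$$\sum_{i\le n}|T_i-T_i'|^2\le n|A-A'|^2\le\sum_{j>n}|x_j-x_j'|^2,$$
$$\sum_{i>n}|T_i-T_i'|^2\le n|B-B'|^2\le\sum_{j\le n}|x_j-x_j'|^2.$$
Thus $x\mapsto(T_i(s_i(x)))_i$ is nonexpansive, and the game is $\mu$-strongly monotone.

*Its equilibrium.* Let $t_1=\theta\beta$ and $t_{l+1}=\theta\psi(t_l)$. Then $0\le t_l\le\beta\theta^l$, so $\sum_lt_l^2\le r^2$. Define
$$x_i^*=\sqrt n\sum_{k:\,i_k=i}t_{2k}u_k\quad(i\le n),\qquad x_i^*=\sum_{k\le K}t_{2k-1}e_k\quad(i>n).$$
This profile is feasible, the projections $\Pi$ leave its aggregates unchanged, and $\phi(x^*)=0$. It is therefore the NE.

Put $S=\frac12\sum_{K_0<k\le K}\psi(t_{2k-1})^2$. As $h\to0$ and then $K\to\infty$, $S$ tends to $r^2\theta^{4K_0}/(2(1+\theta^2))$. Since $\exp(-\mu/\lambda)\le\theta<1$, we can fix $K$ and $h$ so that
$$S\ge r^2\theta^{4K_0}/4\ge9\epsilon/2.$$
Let $\hat w=\frac1n\sum_{i>n}\hat x_i$. By Jensen's inequality,
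$$e_k^T\hat w\le h\ \text{ for all }k>K_0\quad\Longrightarrow\quad\|\hat x-x^*\|^2\ge S.\tag{7}$$

*An ideal oracle.* Let $Q=nK_0/16$. The ideal oracle has a state $k$, initially $1$. In state $k$ it has disclosed $e_1,\dots,e_k$ and the pairs $(i_l,u_l)$ with $l<k$. A call to player $i_k$ discloses $u_k$ and $e_{k+1}$ and raises the state by one. The oracle answers each call with those terms of $T_i(s)$ whose vectors have been disclosed. We stop the run when the algorithm halts, would exceed $Q$ calls, or reaches state $K_0+1$.

On entering state $k$, the owner $i_k$ is uniform given the transcript. In that state the algorithm learns about $i_k$ only by testing candidates. So it leaves the state within $n/8$ calls with probability at most $1/8$. To reach state $K_0+1$ within $Q$ calls, it must leave at least $K_0/2$ states that quickly. By Markov's inequality, this has probability at most $1/4$.

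*Comparison with the true oracle.* In state $k$, the two answers can differ only if $e_l^TA(s)>h$ for some $l>k$, or $u_l^TB(s)>h$ for some $l\ge k$. Given the ideal transcript and the owners, each undisclosed vector is uniform over $D$ coordinates. A vector of norm at most $R$ has at most $R^2/h^2$ coordinates exceeding $h$.

Call the ideal run *exceptional* if some answer differs from the true one, or if its output has $e_l^T\hat w>h$ for an undisclosed $e_l$. By a union bound, this has probability at most $2K(Q+1)R^2/(h^2D)$. Choose $D$ to make this at most $1/4$.

Suppose the expected number of calls is at most $Q/4=NK_0/128$ on every instance. Then the true run exceeds $Q$ calls with probability at most $1/4$. With probability at least $1/4$, none of these three events occurs. In that case the two runs coincide and (7) applies. Thus $\mathbb E\|\hat x-x^*\|^2\ge9\epsilon/8$, a contradiction. $\square$

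**Remark 3.** Modify the construction so that all players $i\le n$ share $V=V_1$ and own every link, and replace each factor $\sqrt n$ by $1$. Then $\lambda=L/2$ and $\ell=\mu+L/2$, and strong monotonicity follows from Jensen's inequality for both groups. A batch of simultaneous calls raises the state by at most one. So, for small $\epsilon$, a method in which every player calls its oracle once per iteration needs $\Omega(\kappa\ln(R^2/\epsilon))$ calls per player, however large $N$ is. This is the classical barrier for variational inequalities, which Theorem 1 avoids.

## 5. A Nash–Cournot Example

Consider the Cournot model used in [1], with two changes: production costs are nonlinear, and the market grows with the number of firms. Firm $i$ has expected cost
$$c_i(x_i)-(p_0-B\bar x)^Tx_i.$$
Suppose that $c_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, that $\|B\|_2\le L$, and that $B+B^T\succeq0$. Then
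$$\phi_i(x)=\nabla c_i(x_i)-p_0+B\bar x+B^Tx_i/N.$$
The game is $\mu$-strongly monotone, and Assumption 2 holds with $\ell=2L$. If the cross-price matrix $B$ is not symmetric, $\phi$ is not a gradient.

The sample bound for operator extrapolation has a noise-free term proportional to $\kappa$, for every $N$. By Corollary 1, this becomes $\sqrt\kappa$ once $N\ge\omega_N^2\kappa^2$. A firm that can solve its own production problem needs to do so only $\mathcal O(\ln(4R^2/\epsilon))$ times in expectation. This is a comparison of proved bounds. Our constants are large, and we make no claim about numerical performance.

## 6. Conclusions

The number of proximal best responses per player needed to solve a strongly monotone aggregative game is of order $1+\kappa/\sqrt N$, up to logarithms and a factor $N^{o(1)}$. In large populations, lazy polling gives each player the sample complexity of accelerated single-agent optimization, even over time-varying networks. It remains open whether $\omega_N$ can be removed, whether $\sqrt{q\ell/\mu}$ samples are necessary in the intermediate regime, and whether the results extend to general Bregman geometries.
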